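# Being a face of a linear ordering polytope is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P_{\rm LO}(m)$ denote the linear ordering polytope on $m$ elements. We prove that no algorithm decides whether a given 0/1-polytope is affinely equivalent to a face of $P_{\rm LO}(m)$ for some $m$. The same holds for combinatorial equivalence. Consequently, the least such $m$, when it exists, has no computable bound in terms of the dimension of the polytope.

## 1. Introduction

The linear ordering polytope $P_{\rm LO}(m)$ is the convex hull of the characteristic vectors of the linear orders on $m$ elements. It underlies polyhedral methods for the linear ordering problem, and its points are the systems of binary choice probabilities generated by random rankings. Most work on it concerns its facets (see, for example, [3, 5]).

One can also study a family of polytopes by asking which polytopes occur as its faces. Boolean quadric polytopes are faces of stable set polytopes, and these are faces of double covering polytopes [9]. At the top of this hierarchy, every 0/1-polytope is a face of an asymmetric traveling salesman polytope [2].

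Maksimenko [10] placed linear ordering polytopes between Boolean quadric and double covering polytopes. The same paper shows that stable set polytopes are projections of faces of $P_{\rm LO}(m)$. It also argues, from Young's polynomial adjacency criterion [15], that some double covering polytopes are unlikely to be such faces. This leaves the question of which polytopes are faces of linear ordering polytopes.

We show below that this question has no effective answer: recognizing these faces is equivalent to the halting problem, under either affine or combinatorial equivalence. For Boolean quadric, stable set and asymmetric traveling salesman polytopes, the corresponding problem is decidable.

The proof turns the property of being a face into connectivity conditions on coloured polygons inscribed in a circle. The idea that connectivity conditions in the plane can encode computation comes from Kontchakov, Nenov, Pratt-Hartmann and Zakharyaschev [7]. We need a different encoding, which uses the pairs of words in Mihailova's construction [11].

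## 2. Main part

We write $[n]=\{1,\dots,n\}$. As in [10], a polytope is identified with its vertex set, and an algorithm receives it as a list of vertices. Two polytopes are *combinatorially equivalent* if their face lattices are isomorphic.

For a linear order on $[m]$, put $y_{ab}=1$ if $a$ precedes $b$, and $y_{ab}=0$ otherwise. Then $P_{\rm LO}(m)$ consists of the 0/1-vectors with $y_{ab}+y_{ba}=1$ and

$$0\le y_{ab}+y_{be}-y_{ae}\le 1\qquad\text{for all distinct }a,b,e. \tag{1}$$

For a graph $G$, the *Boolean quadric polytope* $P_{\rm BQP}(G)$ has a coordinate $z_i\in\{0,1\}$ for each vertex $i$ and a coordinate $z_iz_j$ for each edge $ij$. The theorem of [10] says that $P_{\rm BQP}(K_n)$ is affinely equivalent to a face of $P_{\rm LO}(2n)$. We need a version for chords of a circle. Chords are closed segments, and they may share endpoints or coincide.

**Lemma 1.** *If $G$ is the intersection graph of $n\ge1$ chords, then $P_{\rm BQP}(G)$ is affinely equivalent to a face of $P_{\rm LO}(3n-1)$.*

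*Proof.* Replace each shared endpoint by a cluster of nearby points. Order them clockwise as the opposite ends of their chords are ordered, breaking ties by the numbers of the chords. Chords that shared an endpoint now cross, so $G$ is unchanged. Number the endpoints $1,\dots,2n$ around the circle, and let chord $i$ have ends $l_i<r_i$.

Take elements $b_1,\dots,b_{2n-1},e_1,\dots,e_n$, and pass to the face on which the $b_k$ appear in their natural order. They divide the order into $2n$ slots. On this face, the indicator of "$e_i$ lies in slot $k$" is a nonnegative affine function. Set it to zero whenever $k\notin\{l_i,r_i\}$.

The vertices of the resulting face correspond to $\mathbf z\in\{0,1\}^n$, where $z_i=1$ means that $e_i$ lies in slot $r_i$. The coordinate $y_{e_ib_k}$ equals $1-z_i$ for $l_i\le k<r_i$ and is constant otherwise. For $l_i<l_j$,

$$y_{e_ie_j}=\begin{cases}1,& r_i<l_j,\\ 1-z_i,& r_j<r_i,\\ 1-z_i+z_iz_j,& l_j<r_i<r_j.\end{cases}$$

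The last case occurs exactly for the edges of $G$. ∎

**Theorem 1.** *There is an algorithm that, given a Turing machine, constructs a 0/1-polytope $P^*$ with the following properties.*

1. *If the machine halts on empty input, then $P^*$ is affinely equivalent to a face of $P_{\rm LO}(m)$ for some $m$.*
2. *Otherwise, $P^*$ is not combinatorially equivalent to a face of $P_{\rm LO}(m)$ for any $m$.*
3. *In both cases, $P^*$ is affinely equivalent to a face of $P_{\rm BQP}(G)$ for some graph $G$.*

The faces of all linear ordering polytopes can be enumerated and compared with a given polytope. Both recognition problems are therefore equivalent to the halting problem. A computable bound on the least $m$ in terms of the dimension would make the search finite, so there is no such bound.

The proof of [9, Theorem 5], applied edge by edge, represents $P_{\rm BQP}(G)$ as a face of a stable set polytope. That polytope is a face of a double covering polytope [9, Theorem 12]. Hence both families have members that are not even combinatorially equivalent to faces of linear ordering polytopes. The theorem does not settle decidability when the input must itself be a stable set or double covering polytope.

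For comparison, consider a face of $P_{\rm BQP}(K_n)$ with $k$ vertices. If $n>2^k$, two variables agree on it, and identifying them makes it a face of $P_{\rm BQP}(K_{n-1})$. So it suffices to search over $n\le 2^k$. The same argument works for stable set polytopes: the two graph vertices are merged if nonadjacent and deleted if adjacent.

## 3. Proof of Theorem 1

A *scheme* consists of a finite graph $H$, whose vertex set $C$ is the set of *colours*, and a family $\mathcal S$ of nonempty subsets of $C$. We require that $C\in\mathcal S$ and that $H[S]$ is connected for every $S\in\mathcal S$. A *type* is a vertex or an edge of $H$, regarded as a set of one or two colours.

A *chord model* of a scheme is a finite family of coloured chords such that:

- **(C1)** intersecting chords have equal or adjacent colours;
- **(C2)** every colour occurs, and for every edge of $H$ some two chords with its colours share an endpoint;
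- **(C3)** for each $S\in\mathcal S$, the chords with colours in $S$ have a connected union.

A *polygon model* is a finite family of convex polygons inscribed in one circle, each labelled by a type. An *$S$-polygon* is one whose type is contained in $S$. For every $S\in\mathcal S$ we require that:

- **(P1)** the union of the $S$-polygons is nonempty and connected;
- **(P2)** the types of intersecting $S$-polygons are at distance at most 3 in $H[S]$.

In Sections 3.1–3.4 we compute from any scheme a polytope $P^*$ with property 3. A chord model will make $P^*$ an affine face of a linear ordering polytope. Conversely, if $P^*$ is combinatorially such a face, we obtain a polygon model. Section 3.5 encodes the halting problem in schemes.

### 3.1. The polytope of a scheme

Let $D=C\times[N]$, with $N$ large. Two indices in $D$ are *linked* if their colours are equal or adjacent. For $T\subseteq C$, let $Y_T$ be the set of vectors in $\{0,1\}^D$ supported on $T\times[N]$. Choose sets $X_S\subseteq Y_S$, $S\in\mathcal S$, such that:

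- **(X1)** every 0/1 pattern on at most 12 indices of $S\times[N]$ occurs in $X_S$;
- **(X2)** for each colour $c$, the vectors of all the $X_S$ with $S\ni c$, restricted to $\{c\}\times[N]$, form a linearly independent family.

To see that this is possible, let each $X_S$ consist of $k=\lceil\sqrt N\rceil$ independent uniform vectors of $Y_S$. Then (X1) fails with probability $O(N^{12}(1-2^{-12})^k)$. An $r$-dimensional subspace contains at most $2^r$ 0/1-vectors, so (X2) fails with probability $O(k2^{|\mathcal S|k-N})$. Suitable $N$ and $X_S$ thus exist and can be found by search.

Put $X^0=\{\mathbf 0\}\cup\bigcup_S X_S$. Let $\Lambda$ be the group of integer vectors in the real span of $X^0$, and let $\Lambda_M=\Lambda\cap[-M,M]^D$. Define a 0/1-polytope $P_M$ with one vertex for each $\mathbf x\in\Lambda_M$. Its coordinates are the indicators of the events

$$x_i=\alpha,\quad x_j=\beta\qquad (i,j\text{ linked};\ \alpha,\beta\in\{-M,\dots,M\}).$$

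Call a function *local* if it has the form $\sum F_{ij}(x_i,x_j)$, with the sum over linked pairs. The affine functions on $P_M$ are exactly the local functions restricted to $\Lambda_M$.

**Lemma 2.** *One can compute $M\ge1$ such that every 0/1-valued affine function on $P_M$ agrees on $X^0$ with a local function that is 0/1-valued on all of $\{0,1\}^D$.*

*Proof.* The property can be tested for each $M$, so it suffices to prove existence. Suppose that there is a counterexample $f_M$ for every $M$. A subsequence converges pointwise to a function $f\colon\Lambda\to\{0,1\}$. We will extend $f$ to a 0/1-valued local function on $\mathbb Z^D$. This is a contradiction, because $f$ agrees on $X^0$ with some $f_M$.

For $B\subseteq D$, let $\Lambda^B$ be the subgroup of vectors vanishing on $B$. A function on $\Lambda$ is $\Lambda^B$-invariant exactly when it depends only on $\mathbf x_B$. By (X1) for $S=C$, the group $\Lambda$ projects onto $\mathbb Z^B$ when $|B|\le 8$. Hence

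$$\Lambda^B+\Lambda^{B'}=\Lambda^{B\cap B'}\qquad\text{for }|B|,|B'|\le4. \tag{2}$$

Every abelian group has a translation-invariant mean on bounded functions. Fix one for each $\Lambda^B$, and let $(E_Bg)(\mathbf x)$ be the mean of $g(\mathbf x+\mathbf h)$ over $\mathbf h\in\Lambda^B$. Then $E_B$ is a linear projection onto the bounded $\Lambda^B$-invariant functions, and it commutes with translations.

We first decompose $f$, by an argument known from the periodic decomposition problem (cf. [8]). List the linked pairs as $B_1,\dots,B_s$, and write $\Delta_{\mathbf h}g(\mathbf x)=g(\mathbf x+\mathbf h)-g(\mathbf x)$. The identities

$$\Delta_{\mathbf h_1}\cdots\Delta_{\mathbf h_s}f=0\qquad(\mathbf h_r\in\Lambda^{B_r})$$

hold for local functions and pass to the limit. Replacing the differences one at a time gives $(1-E_{B_s})\cdots(1-E_{B_1})f=0$. Therefore

$$f=\sum_{r=1}^s E_{B_r}(1-E_{B_{r-1}})\cdots(1-E_{B_1})f .$$

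The $r$-th summand is a bounded function of $\mathbf x_{B_r}$. The sum thus defines a local function $\hat f$ on $\mathbb Z^D$ that extends $f$.

The function $\hat f^2-\hat f$ vanishes on $\Lambda$ and has the form $\sum_{|B|\le4}g_B(\mathbf x_B)$ with bounded $g_B$. By moving terms to smaller sets, we may assume that $g_B$ vanishes whenever one of its arguments is zero. Suppose that some $g_B$ is nonzero, and take such a $B$ maximal under inclusion. Applying $E_B$ gives

$$g_B=-\sum_{B'\not\supseteq B}E_Bg_{B'}\qquad\text{on }\Lambda.$$

By (2), each term on the right depends only on $\mathbf x_{B\cap B'}$. Since $\mathbf x_B$ ranges over all of $\mathbb Z^B$, the function $g_B$ is a sum of functions that each omit a variable. Its alternating sum over all ways of replacing arguments by zero therefore vanishes. That alternating sum equals $g_B$, a contradiction. So $\hat f^2=\hat f$. ∎

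Fix this $M$ and put $P=P_M$.

**Lemma 3.** *For $S\in\mathcal S$, any two distinct vectors $\mathbf x,\mathbf x'\in X_S\cup\{\mathbf 0\}$ give adjacent vertices of $P$.*

*Proof.* The vertices that agree on each linked pair with $\mathbf x$ or with $\mathbf x'$ form a face. By (X2), the two vectors differ in every colour of $S$, and they agree in all other colours. So the indices where they differ form a connected set under linking. The face therefore contains no third vertex. ∎

For each nonconstant coordinate $f$ of $P$, introduce a free variable $t_f\in\{0,1\}$. The polytope $P^*$ has vertices indexed by the pairs $(\mathbf x,\mathbf t)$. Its coordinates are all the functions

$$f(\mathbf x),\qquad t_f,\qquad t_f\,f(\mathbf x).$$

### 3.2. A chord model gives a face

**Lemma 4.** *The polytope $P^*$ is affinely equivalent to a face of some $P_{\rm BQP}(G)$. If the scheme has a chord model, $G$ can be taken to be an intersection graph of chords.*

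*Proof.* Suppose first that a chord model is given. Replace each chord $d$ by coinciding copies carrying variables $z_{d,r,\alpha}$, where $r\in[N]$ and $|\alpha|\le M$. Define $\mathbf x^d$ by $x^d_r=\sum_\alpha\alpha z_{d,r,\alpha}$, and impose the following linear equations.

1. $\sum_\alpha z_{d,r,\alpha}=1$ for all $d,r$.
2. If $d$ has colour $c$, then $\mathbf x^d$ lies in the span of the family in (X2). Its coefficients $\lambda^d_{\boldsymbol\xi}$, for $\boldsymbol\xi\in X_S$ and $S\ni c$, are then linear functions of $\mathbf x^d$.
3. If $d$ and $d'$ intersect and both have colours in $S$, then $\lambda^d_{\boldsymbol\xi}=\lambda^{d'}_{\boldsymbol\xi}$ for all $\boldsymbol\xi\in X_S$.

Each equation involves only variables from one clique of the intersection graph. The square of the difference of its two sides is therefore a nonnegative affine function on the Boolean quadric polytope. So the equations define a face.

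By (C3), the coefficient $\lambda^d_{\boldsymbol\xi}$ does not depend on $d$. The $\mathbf x^d$ are thus restrictions of the single vector $\mathbf x=\sum\lambda_{\boldsymbol\xi}\boldsymbol\xi$. Every colour occurs, so $\mathbf x\in\Lambda_M$. Conversely, each $\mathbf x\in\Lambda_M$ gives a solution. By (C1) and (C2), the coordinates of this face are exactly those of $P$, with repetitions.

We now add the variables $t_f$. By (C2), we can write $f=zz'$, where the chords of $z$ and $z'$ share an endpoint $p$. Choose consecutive points $p',p'',p'''$ in a short arc next to $p$ that contains no other old endpoint. Different $f$ use disjoint subarcs. Add two copies of the chord $pp'$ with variables $u,u'$, the chord $p'p''$ with variable $g$, and the chord $p''p'''$ with variable $t_f$. Set to zero the nonnegative functions

$$(z-u)^2,\qquad (z'-u')^2,\qquad uu'-2g(u+u')+3g.$$

This forces $u=z$, $u'=z'$ and $g=f$. The chord $pp'$ meets only $p'p''$ and chords ending at $p$. Hence the only coordinates that do not repeat old ones are $t_f$ and $t_fg=t_ff$. The resulting face is affinely equivalent to $P^*$.

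For an arbitrary scheme, use one abstract "chord" for each colour, and declare two of them to intersect when their colours are adjacent. Join $u,u'$ to each other and to $z,z',g$, and join $g$ to $t_f$. Since every $H[S]$ is connected, the same equations define a copy of $P^*$. ∎

### 3.3. From combinatorial to affine equivalence

**Lemma 5.** *If a 0/1-polytope $R$ is combinatorially equivalent to $P^*$, then a face of $R$ is affinely equivalent to $P$.*

*Proof.* Label the vertices of $R$ by those of $P^*$, and let $R_0$ be the face $\mathbf t=\mathbf 0$. Fix a nonconstant coordinate $f$ of $P$. Let $R_f$ be the face on which all $t$-variables except $t_f$ vanish, and write its vertices as $(\mathbf x,0)$ and $(\mathbf x,1)$. It has dimension $\dim P+2$, while its face $t_f=1$ has dimension $\dim P$. The affine functions $h$ on $R_f$ that vanish on the latter face thus form a two-dimensional space.

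Let $\mathbf x,\mathbf x'$ be adjacent in $P$, with $f(\mathbf x)=f(\mathbf x')$. The four vertices over them form a quadrilateral face of $R_f$. Every 0/1-quadrilateral is a parallelogram, so

$$h(\mathbf x,0)+h(\mathbf x',1)=h(\mathbf x,1)+h(\mathbf x',0).$$

Thus $h(\mathbf x,0)=h(\mathbf x',0)$. The sets $f=0$ and $f=1$ are faces of $P$ and have connected graphs. So $h(\mathbf x,0)$ depends only on $f(\mathbf x)$.

The space of such $h$ is two-dimensional, so every function of $f(\mathbf x)$ arises in this way. In particular, $f$ is affine on $R_0$. As $f$ was arbitrary, the vertex bijection $R_0\to P$ is affine. It is an affine equivalence because the dimensions agree. ∎

### 3.4. A face gives a polygon model

We use three known results.

**Quadratic Boolean functions** ([12]; see [13, Theorem 3.4]). A polynomial of degree at most 2 that is 0/1-valued on the cube depends on at most four variables.

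**Common intervals** (see [1]). Given a family of linear orders on $[m]$, a *common interval* is a nonempty set that is consecutive in each order. It is *strong* if it is nested with, or disjoint from, every other common interval. The strong intervals form a tree under inclusion, and every non-singleton node is partitioned by its children. Each such node is either *linear* or *prime*. The children of a linear node appear in every order in one fixed sequence or its reverse. At a prime node, no proper common subinterval meets two children.

**Gallai's theorems** ([4]; for the first, see also [6]).

- **(G1)** Suppose that the edges of a complete graph on at least two vertices are coloured, and no triangle has three different colours. Then the vertices can be partitioned into at least two parts so that any two parts are joined in one colour, and at most two colours occur between parts.
- **(G2)** Suppose that a graph on $k\ge4$ vertices has no set of between 2 and $k-1$ vertices to which every outside vertex is either completely joined or not joined at all. Then any two edges are connected by a sequence of edges in which consecutive members have the form $ab,ae$, with $be$ a nonedge.

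**Lemma 6.** *If $P$ is affinely equivalent to a face of $P_{\rm LO}(m)$, then the scheme has a polygon model.*

*Proof.* **Step 1: extending the orders to the cube.** Each $y_{ab}$ with $a<b$ is a 0/1-valued affine function on $P$. Replace it by the local function given by Lemma 2, and put $y_{ba}=1-y_{ab}$. Each of these functions depends on at most four variables of the cube. An inequality (1) therefore involves at most 12 variables. It holds on $X_C$, so by (X1) it holds on the whole cube.

Every $\mathbf x\in\{0,1\}^D$ now defines a linear order $<_{\mathbf x}$. For $\mathbf x\in X^0$, this is the corresponding vertex of the given face. Number the elements so that $<_{\mathbf 0}$ is the natural order.

For nonempty $T\subseteq C$, call a pair $ab$ *$T$-active* if $y_{ab}$ is nonconstant on $Y_T$. A *$T$-interval* is a common interval of the orders $<_{\mathbf x}$, $\mathbf x\in Y_T$. Equivalently, $y_{ae}=y_{be}$ on $Y_T$ for all $a,b$ inside the set and all $e$ outside it. Two sets of colours are *far* if their distance in $H$ is at least 2. We record five facts.

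**(A)** *A local function vanishes on $Y_T$ if it vanishes on $Y_Q$ for every type $Q\subseteq T$.*

Indeed, the colours of each nonconstant monomial form a type.

**(B)** *If $T,T'$ are far, a 0/1-valued local function $g$ cannot be nonconstant on both $Y_T$ and $Y_{T'}$.*

This follows from the identity
$$g(\mathbf x+\mathbf x')=g(\mathbf x)+g(\mathbf x')-g(\mathbf 0),\qquad \mathbf x\in Y_T,\ \mathbf x'\in Y_{T'}. \tag{3}$$

**(C)** *If $ab$ is $T$-active and $ae,be$ are not, then $y_{ae}=y_{be}$ on $Y_T$, and also on $Y_{T'}$ for every $T'$ far from $T$.*

On $Y_T$ the two functions are constant, and different constants would fix the order of $a$ and $b$. So they agree on $Y_T$, in particular at $\mathbf 0$. Both $y_{ab}$ and $y_{ab}+y_{be}-y_{ae}$ are 0/1-valued and nonconstant on $Y_T$. By (B), both are constant on $Y_{T'}$, which proves the second assertion.

**(D)** *Let $S\in\mathcal S$ and $\mathbf x,\mathbf x'\in X_S\cup\{\mathbf 0\}$. If $J$ is an interval in both orders and they differ inside $J$, then they agree on all pairs not contained in $J$.*

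Otherwise, exchanging the two orders inside $J$ gives two other linear orders with the same midpoint, contrary to Lemma 3. This is the elementary part of the adjacency criterion in [15].

**(E)** *For $S\in\mathcal S$, there are $S$-active pairs, and an $S$-interval that contains one contains all of them.*

By (X1), a pair is $S$-active exactly when its order varies on $X_S\cup\{\mathbf 0\}$. Such pairs exist because these vertices are distinct. Given an $S$-interval $J$, describe each of these orders by two components: the order inside $J$, and the order with $J$ contracted to a point. By (D), any two orders agree in one component. Points of a Cartesian product that pairwise share a row or a column all lie in one row or in one column. So one component is constant, which proves (E).

**Step 2: pieces.** Let $Q$ be a type and $I$ a strong $Q$-interval. A *cross pair* of $I$ has its elements in different children. Call $(Q,I)$ a *piece* if some cross pair is $Q$-active. Every $Q$-active pair is a cross pair of a piece of type $Q$. In a linear piece, all cross pairs are $Q$-active.

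*For a piece $(Q,I)$, the $Q$-active pairs form a connected graph on $I$.* This is clear in the linear case. In the prime case, take the connected component containing an active cross pair. By (C), it is a $Q$-interval. It meets two children, so it equals $I$.

*Moreover, $I$ is a $Q'$-interval for every type $Q'$ far from $Q$.* Take $e\notin I$. The pairs $ae$, $a\in I$, are either all $Q$-active or all $Q$-inactive. In the first case, the functions $y_{ae}$ are constant on $Y_{Q'}$ by (B), and they agree at $\mathbf 0$. In the second case, apply (C) along the connected graph just described.

Two pieces are *in contact* if their intervals intersect and neither interval lies in a child of the other piece.

Identify the real segment $[0,m+1]$ with an arc of a circle. To a piece $(Q,I)$ with $I=\{a,\dots,b\}$ assign the polygon of type $Q$ with corners

$$a-\frac{|I|}{4m},\qquad b+\frac{|I|}{4m},\qquad s+\frac12\quad\text{for each cross pair }\{s,s+1\}.$$

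Two such polygons are disjoint exactly when all corners of one lie to one side of all corners of the other, or strictly between two consecutive corners of the other. The first case means that the intervals are disjoint. The second means that one interval lies in a child of the other piece. Thus *polygons intersect exactly when their pieces are in contact*.

**Step 3: proof of (P1).** Fix $S\in\mathcal S$ and consider the pieces with types contained in $S$. By (E), there is at least one. Let $\mathcal K$ be a component of their contact graph, and let $J$ be the union of its intervals.

We claim that $J$ is an $S$-interval. Otherwise, by (A), there are a type $Q\subseteq S$, an element $e\notin J$ and elements $a,b\in J$ such that $y_{ae}\ne y_{be}$ somewhere on $Y_Q$. Since $\mathcal K$ is connected, we may take $a,b$ in the interval of a single piece $K\in\mathcal K$. The two functions agree at $\mathbf 0$, so one of the pairs, say $ae$, is $Q$-active. It is a cross pair of a piece $K'$ of type $Q$.

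The interval of $K'$ contains $e$, so $K'\notin\mathcal K$. Since the two pieces are not in contact, the interval of $K$ lies in a child of $K'$. This child is a $Q$-interval containing $a,b$ but not $e$, a contradiction.

By (E), $J$ contains every $S$-active pair. By Step 2, every element of $J$ belongs to such a pair. Hence all components have the same union $J$.

Suppose that $\mathcal K$ and $\mathcal K'$ are different components. Choose a piece $K'$ with the longest interval among their members, say $K'\in\mathcal K'$. Some piece of $\mathcal K$ meets this interval, and every such piece lies in a child of $K'$. By connectedness, all of $\mathcal K$ lies in one child, so its union is smaller than $J$. This contradiction proves (P1).

**Step 4: proof of (P2).** Suppose that $(Q,I)$ and $(Q',I')$ are in contact, where $Q,Q'\subseteq S$ are at distance at least 4 in $H[S]$. Then every type contained in $S$ is far from $Q$ or from $Q'$.

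By Step 2, $I$ is a $Q'$-interval. Since $I'$ is strong, the two intervals are nested, and by symmetry we may assume $I\subseteq I'$. As $I$ is not contained in a child of $I'$, some cross pair of $I'$ is $Q$-active. By (B), it is not $Q'$-active. So $I'$ is prime, and $I=I'$. Step 2 and (A) now show that $I$ is an $S$-interval.

Call a pair in $I$ *red* if it is $Q$-active, *blue* if it is $Q'$-active, and *white* otherwise. By (B) this is well defined, and by (C) no triangle has all three colours. Take a partition as in (G1) with the least number of parts.

The red and blue graphs on $I$ are both connected. Hence the colours between parts are red and blue, and both quotient graphs are connected. In particular, there are at least four parts. Both quotient graphs satisfy the hypothesis of (G2), since otherwise we could merge parts.

Suppose that $ab,ae$ are red and $be$ is blue. By (C), $y_{ab}=y_{ae}$ at $\mathbf 0$, and on $Y_{Q''}$ whenever $Q''$ is far from $Q'$. If $Q''$ is far from $Q$, both functions are constant on $Y_{Q''}$, so they agree there too. By (A), they agree on $Y_S$.

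Choose one representative from each part. By (G2), all red pairs of representatives are inverted, relative to $<_{\mathbf 0}$, by the same vectors of $Y_S$. Changing one representative leaves some red pair unchanged. Otherwise the red quotient graph would be a star, whose centre would be isolated in the blue one. Thus all red pairs between parts are inverted by the same vectors of $Y_S$. The same holds for the blue pairs.

By (3), some vector of $Y_S$ inverts both a red and a blue pair between parts. These two pairs depend on at most eight variables, so by (X1) some $\boldsymbol\xi\in X_S$ inverts both. It then inverts every pair between parts.

The graph on $I$ formed by the pairs not inverted by $\boldsymbol\xi$ therefore has at least four components. An element inverted with both ends of a noninverted pair cannot lie between them. So the components are intervals in both $<_{\mathbf 0}$ and $<_{\boldsymbol\xi}$, and they occur in opposite orders. The union of the first two components contradicts (D). ∎

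### 3.5. Encoding the word problem

We use the Novikov–Boone theorem in the following form (see [14, Chapter 12]). From a Turing machine one can compute a finite presentation $\Gamma=\langle A\mid\mathcal R\rangle$ and a word $w$ such that $w=1$ in $\Gamma$ exactly when the machine halts on empty input.

Adjoin a letter $a'$ for the inverse of each generator $a$, with relators $aa'$ and $a'a$. We may then assume that $w$ and all relators are nonempty positive words. Two positive words are now equal in $\Gamma$ exactly when they are related by insertions and deletions of relators. Write $\varepsilon$ for the empty word.

**Lemma 7.** *From $\Gamma$ and $w$ one can compute a scheme that has a chord model if $w=1$ in $\Gamma$, and has no polygon model otherwise.*

*Proof.* **The scheme.** Let $\Theta$ be a bouquet of cycles of length 100, one for each letter of $A$, with common vertex $o$. Orient the cycles, so that words give closed walks and $\pi_1(\Theta,o)$ is the free group on $A$. Distances are undirected.

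We build a graph $Z$ with two maps $\varphi_1,\varphi_2$ from its vertices to those of $\Theta$. A path *reads* $(\alpha,\beta)$ if exactly one of the two maps moves along each edge, and they trace the walks $\alpha$ and $\beta$ respectively. There is one such path for each interleaving of the two walks.

- The graph $V$ consists of cycles, called *petals*, attached at a vertex $q$. It has one petal for each way of reading $(\alpha,\alpha)$, for each positive word $\alpha$ of length 1 or 2. Call these petals *diagonal*.
- The graph $U$ has its own copy of the diagonal petals, attached at a vertex $p$. It also has petals reading $(r,\varepsilon)$ and $(\varepsilon,r)$ for each $r\in\mathcal R$, and a path from a new vertex $p^-$ to $p$ reading $(w,\varepsilon)$.
- To obtain $Z$, join $p^-$ to $q$ and $p$ to $q$ by paths of length 4, on which both maps equal $o$. Let $s_1,s_2$ be their respective middle vertices.

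The vertices $s_1,s_2$ divide $Z$ into subgraphs $Z_U\supset U$ and $Z_V\supset V$, which share only these two vertices. Because of the petals with $|\alpha|=2$, the map $(\varphi_1,\varphi_2)$ takes every possible value on $U$ and on $V$.

Form $H$ from $Z$ by adding colours $\ell_{j,\theta}$, for $j=1,2$ and each vertex $\theta$ of $\Theta$. Join $\ell_{j,\theta}$ to every $c\in Z$ with $\varphi_j(c)=\theta$. Also join every $\ell_{1,\theta}$ to every $\ell_{2,\theta'}$.

Let $W_j$ consist of $Z$ and all the $\ell_{j,\theta}$. With $\varphi_j(\ell_{j,\theta})=\theta$, the map $\varphi_j\colon H[W_j]\to\Theta$ does not increase distances. For a type $Q\subseteq Z$, put $Q^j=Q\cup\{\ell_{j,\varphi_j(c)}:c\in Q\}$. The family $\mathcal S$ consists of

$$C,\ \{s_1\},\ \{s_2\},\ U,\ V,\ Z_U,\ Z_V,\ Z,\ W_j,\ Q^j\cup U,\ Q^j\cup V,$$

for $j=1,2$ and all types $Q\subseteq Z$. Each of these sets induces a connected subgraph.

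**If $w=1$, there is a chord model.** Take a derivation $w=w_0,w_1,\dots,w_k=\varepsilon$ in which every relator is inserted at least once and deleted at least once. We form two walks from $s_1$ to $s_2$.

The first runs in $Z_U$. It reads
$$(w_0,\varepsilon),\ (w_1,w_0),\ \dots,\ (w_k,w_{k-1})$$
and then traverses every diagonal petal. The second runs in $Z_V$. It reads $w_0w_1\cdots w_{k-1}$ in both coordinates, letter by letter, and then traverses the diagonal petals in the same sequence as the first walk. Both maps trace one and the same word on both walks.

Together the two walks form a closed walk that uses every edge of $Z$. Place its positions in order around a circle, with an extra point between each two consecutive positions. Join each position to the two neighbouring extra points by *short* chords. Their colour is the vertex of $Z$ visited at that position.

The *$j$-height* of a position is the number of steps made by $\varphi_j$ since $s_1$, along the walk containing it. Positions of equal $j$-height have the same value $\theta$ of $\varphi_j$. Join every two of them by a *long* chord of colour $\ell_{j,\theta}$. Each height occurs at a position in $U$ and at a position in $V$.

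Heights are monotone along both walks, so for fixed $j$, long chords of different heights are disjoint. A long chord meets a short one only at a common position. This gives (C1). Condition (C2) holds because every edge of $Z$ and every value of $(\varphi_1,\varphi_2)$ occurs.

For (C3), note that the positions belonging to each of $\{s_1\},\{s_2\},U,V,Z_U,Z_V,Z$ are consecutive. For the remaining sets, use the fact that the long chords of one $j$-height connect all positions of that height, including one in $U$ and one in $V$.

**A polygon model implies $w=1$.** Choose a colour $c(K)$ in the type of each polygon $K$. By (P2), intersecting $S$-polygons have chosen colours at distance at most 5 in $H[S]$. The union of the $U$-polygons and the union of the $V$-polygons are connected by (P1). They are disjoint by (P2) for $S=Z$.

Fix $j$, and write $\varphi_j(K)=\varphi_j(c(K))$ for a $W_j$-polygon $K$. Let $K$ be a $Z$-polygon of type $Q$. By (P1) for $U$ and for $Q^j\cup U$, a chain of intersecting $(Q^j\cup U)$-polygons leads from $K$ to a $U$-polygon. Stop at the first one. Every earlier member has a colour in $Q^j$, so its $\varphi_j$-value is within distance 2 of $\varphi_j(K)$. The value of the last member is within distance 7.

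Take a similar chain to a $V$-polygon, and let $F(K)$ be the union of the two chains. Define a graph $\mathcal G$ on the $Z$-polygons by joining $K$ and $K'$ when $F(K)\cap F(K')\ne\varnothing$. The $\varphi_j$-values at the ends of an edge are at distance at most $7+5+7=19$. Map this edge to the unique shortest path between them in $\Theta$.

*Every closed walk in $\mathcal G$ has a null-homotopic image.* A shortest counterexample would be an induced cycle $K_1,\dots,K_n$. Since $5\cdot19<100$, we have $n\ge6$. The connected sets $F(K_1),F(K_3),F(K_5)$ are pairwise disjoint. Following the cycle, any two of them lie in a connected subset of the disc that avoids the third.

For $i=1,3,5$, choose in $F(K_i)$ a corner $u_i$ of a $U$-polygon and a corner $v_i$ of a $V$-polygon. The three points $u_i$ divide the circle into three arcs. All the $v_i$ lie in the same arc, because the two unions are connected and disjoint. Let $u_i$ be the point that is not an end of this arc. Then $u_i$ and $v_i$ separate the other two $u$-points on the circle. Every path in the disc between those two points meets $F(K_i)$, a contradiction. This proves the claim.

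By (P1), there are polygons of types $\{s_1\}$ and $\{s_2\}$. Join them by a chain of $Z_U$-polygons and by a chain of $Z_V$-polygons. Connect consecutive chosen colours by paths of length at most 5 in $Z_U$ and $Z_V$, respectively. This gives walks $\gamma_U,\gamma_V$ from $s_1$ to $s_2$.

The image in $\Theta$ of each connecting path is homotopic to the shortest path between its ends. The claim therefore gives
$$\varphi_j(\gamma_U)=\varphi_j(\gamma_V)\qquad(j=1,2)$$
in the free group on $A$.

All petals of $V$ are diagonal, so $\varphi_1(\gamma_V)=\varphi_2(\gamma_V)$. Each petal of $U$ reads two words that are equal in $\Gamma$. Hence $\varphi_1(\gamma_U)=wg_1$ and $\varphi_2(\gamma_U)=g_2$, where $g_1=g_2$ in $\Gamma$. We conclude that $wg_1=g_2$, and so $w=1$ in $\Gamma$. ∎

To finish the proof of Theorem 1, compute $\Gamma$ and $w$ from the machine, then the scheme of Lemma 7, and then its polytope $P^*$. If the machine halts, Lemmas 7, 4 and 1 give property 1. If $P^*$ is combinatorially equivalent to a face of a linear ordering polytope, Lemmas 5, 6 and 7 show that the machine halts, which is property 2. Property 3 is the first assertion of Lemma 4. ∎
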